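# NOVA Revisited: A Short Sample-Path Proof of Asymptotic Optimality for QoE-driven Video Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** NOVA is an online, asynchronous algorithm of Joseph and de Veciana for allocating network resources and adapting video quality. Their main theorem says that it is asymptotically feasible and matches an offline scheme that knows the future. We give a short, self-contained proof that works directly on the iterates and uses no differential inclusion or stochastic approximation theorem. As in the original proof, the inputs are finite-valued, stationary and ergodic, a strict feasibility condition holds, and the step size is small. Optimality is obtained almost surely, provided that NOVA's price functions are nondecreasing or the optimal stationary quality policy is unique. The rebuffering guarantee holds for actual download times on every sample path. For the original paper's rebuffering estimate, it holds under that paper's assumption that average allocations converge.

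## I. Introduction

Streaming stored video involves two kinds of decisions. The network shares a fluctuating capacity among its clients, and each client picks a quality for every segment it downloads. Viewers want high and steady quality, few stalls and a limited bill. Joseph and de Veciana [1] formulated this as the maximization of Quality of Experience (QoE) under rebuffering and cost constraints, and proposed the online algorithm NOVA. Their main result [1, Theorem 1] is that NOVA is asymptotically feasible and optimal.

Three features make the analysis hard. The inputs are only ergodic. Each client updates on its own clock, whose speed depends on everyone's decisions. Finally, the objective contains the variance of quality over the whole session, so even a slow drift in quality is penalized.

### A. Main contributions

We give a simpler proof of this result, stated below as Theorem 1. The only outside results needed are the ergodic theorem and the Lagrange multiplier theorem. The proof has three ingredients.

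1. *Summation by parts.* One inequality averages out the inputs and converts sums over segments into sums over slots. This handles both the randomness and the asynchrony.
2. *Two drift inequalities that cancel.* One concerns the prices, and the other a client's estimates of mean and variance. Measuring the estimates by a Bregman divergence reduces the second to adding two first-order conditions.
3. *Recentering.* The combined inequality brings NOVA close to some equilibrium. Applied again at that equilibrium, it keeps the mean quality from drifting.

The proof gives almost sure convergence where [1] states convergence in probability. When the price functions are nondecreasing, it also covers problems with several optimal quality policies, whereas the argument of [1] relies on uniqueness. The remarks after Theorem 1 compare our hypotheses with the printed ones.

### B. Related work

The proof in [1] is the only one we know. It builds on the variance-aware allocation scheme of [2] and on Stolyar's fluid analyses [3], [4]. It adds auxiliary variables to NOVA and studies a differential inclusion with eight coordinates per client. Convergence of the inclusion is shown using projections onto a set of achievable parameters and sensitivity theorems for optimization problems. The result is then transferred to NOVA by extending an asynchronous stochastic approximation theorem of [5]. We need none of these steps.

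We do retain from [1] the stationary problem OPTSTAT and the outline of the boundedness and feasibility arguments. The quadratic and integral terms of our Lyapunov function also come from [1], which credits [4] for terms of the latter kind.

Wei and Neely give discrete-time drift analyses of a primal-dual gradient method with i.i.d. inputs [6] and of asynchronous renewal systems [7]. Neither result covers NOVA.

Our tools are classical. Splitting a drift into two parts with opposite right-hand sides is the passivity viewpoint, used for flow control by Wen and Arcak [8]. The divergence is Bregman's [9]. Recentering at a cluster point is the Fejér–Opial argument [10]; see [11] for saddle flows without strict convexity. Controlling noise through its partial sums is standard in stochastic approximation [12].

### C. Notation

Bold letters denote vectors indexed by the finite set $\mathcal N$ of clients. We drop the index $i$ when only one client is involved. Constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on the step size, the horizon or the time interval considered.

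### D. Organization of the paper

Sections II and III give the model and the offline problem. Section IV describes NOVA, states the theorem and bounds the iterates. Section V proves the theorem, and Section VI concludes.

## II. System model

Time is divided into slots of $\tau$ seconds. In slot $k$ the network observes a constraint $c_k$ and allocates a vector of bits $\mathbf r_k\in\mathcal R(c_k)$, where
$$\mathcal R(c)=\{\mathbf r: c(\mathbf r)\le 0,\ r_i\ge r_{i,\min}\text{ for all } i\},\qquad r_{i,\min}>0 .$$

**Assumption C (Allocation constraints).** The sequence $(c_k)$ is a realization of a stationary ergodic process with finitely many values. Each $\mathcal R(c)$ is compact and convex.

Segment $s$ of client $i$ lasts $l_{i,s}$ seconds. At quality $q\in[0,q_{\max}]$ it has $l_{i,s}f_{i,s}(q)$ bits.

**Assumption QRL (Quality-rate tradeoffs and lengths).** For each $i$, the sequence $(f_{i,s},l_{i,s})_s$ is a realization of a stationary ergodic process with finitely many values. The lengths lie in $[l_{\min},l_{\max}]\subset(0,\infty)$. Each $f$ is positive, increasing, convex and differentiable.

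Let $C$ and $(F_i,L_i)$ have the marginal laws of these processes, and put $\bar l_i=\mathbb E L_i$. Values of probability zero are discarded. Call a sample path *regular* if the empirical frequencies of every input sequence converge to its marginal law. By the ergodic theorem, almost every path is regular.

A client whose quality has mean $\mu$ and variance $v$ contributes
$$G_i(\mu,v)=U_i^E\big(\mu-U_i^V(v)\big)$$
to the objective.

**Assumption U (Utilities).** $U_i^E$ is concave, $U_i^V$ is convex, and both have positive Lipschitz derivatives.

Thus $G_i$ is concave. We write $\nabla G_i=(w_i,-\gamma_i)$, where $w_i$ and $\gamma_i$ are positive and locally Lipschitz. In [1] the utilities are specified only near bounded intervals, which NOVA's estimates can leave when segment lengths vary. We continue them affinely to $\mathbb R$. This affects neither the offline problem nor any run that stays in those intervals.

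## III. Offline optimization formulation

Weight the first $S$ segments of client $i$ by their lengths. Let $m_i^S$ and $\mathrm{Var}_i^S$ be the weighted mean and variance of the qualities $q_{i,s}$, and let $\sigma_i^S$ be the weighted mean of $f_{i,s}(q_{i,s})$. Fix $\kappa>0$ and put $K_S=\lceil\kappa S\rceil$. The objective, the rebuffering estimate and the cost are
$$\phi_S=\sum_i G_i(m_i^S,\mathrm{Var}_i^S),\qquad \beta_{i,S}=\frac{\tau\sigma_i^S}{K_S^{-1}\sum_{k=1}^{K_S}r_{i,k}}-1,\qquad p_{i,S}=p_i^d\sigma_i^S ,$$
where $p_i^d\ge0$ is the price of a bit.

Problem OPT$(S)$ maximizes $\phi_S$ over all qualities and allocations, with the inputs known in advance, subject to $\beta_{i,S}\le\bar\beta_i$ and $p_{i,S}\le\bar p_i$. Here $\bar\beta_i>-1$ and $\bar p_i>0$. We denote its value by $\phi_S^{opt}$ and abbreviate
$$a_i=1+\bar\beta_i,\qquad \pi_i=p_i^d/\bar p_i .$$

**Assumption SF (Strict feasibility).** Every $\mathcal R(c)$ contains $\mathbf r_{\min}$. Every tradeoff $f$ of client $i$ satisfies $\tau f(0)<a_ir_{i,\min}$ and $\pi_if(0)<1$.

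## IV. The online algorithm NOVA and its optimality

NOVA maintains a *state* $\theta=(m_i,\mu_i,v_i,b_i,d_i)_{i\in\mathcal N}$, with $b_i\ge\underline b$ and $d_i\ge\underline d$, together with estimates $\lambda_i$ of the mean segment lengths. The state determines the prices
$$B_i=h_i^B(b_i),\qquad D_i=h_i^D(d_i),\qquad P_i=B_i/a_i+\pi_iD_i .$$
The *price functions* $h_i^B$ and $h_i^D$ are nonnegative and Lipschitz, tend to infinity at $+\infty$, and vanish on $(-\infty,\underline b]$ and $(-\infty,\underline d]$ respectively.

With $w_i,\gamma_i$ evaluated at $(\mu_i,v_i)$, define
$$q_i(\theta,f)=\operatorname*{argmax}_{0\le q\le q_{\max}}\ \big\{w_iq-\gamma_i(q-m_i)^2-P_if(q)\big\}. \tag{1}$$
The maximizer is unique by strict concavity, and hence continuous in $\theta$.

**NOVA.** Fix initial values with $m_i,\mu_i\in[0,q_{\max}]$, $v_i\in[0,q_{\max}^2]$ and $\lambda_i\in[l_{\min},l_{\max}]$. Let $\epsilon>0$ be the step size.

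- **ALLOCATE.** At the start of slot $k$, choose any maximizer $\mathbf r_k$ of $\mathbf B\cdot\mathbf r$ over $\mathcal R(c_k)$. Then add $\epsilon\tau/a_i$ to each $b_i$.
- **ADAPT.** Each client makes a *request* for its next segment initially and whenever it completes a download. If that segment has data $(f,l)$, client $i$ chooses $q=q_i(\theta,f)$ and simultaneously updates

$$\begin{aligned}
m&\leftarrow m+\epsilon\gamma\,(lq/\lambda-m), & b&\leftarrow\max\{b-\epsilon l,\ \underline b\},\\
\mu&\leftarrow\mu+\epsilon\,(lq/\lambda-\mu), & d&\leftarrow\max\{d+\epsilon(\pi lf(q)-\lambda),\ \underline d\},\\
v&\leftarrow v+\epsilon\,(l(q-m)^2/\lambda-v), & \lambda&\leftarrow\lambda+\epsilon(l-\lambda).
\end{aligned}$$

From now on, $\phi_S$, $\beta_{i,S}$ and $p_{i,S}$ refer to NOVA's decisions.

**Theorem 1.** *Assume C, QRL, U and SF. There is an $\epsilon_0>0$ such that the following hold, however ties are broken in ALLOCATE.*

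*(a) Feasibility. Let $\epsilon\le\epsilon_0$, and let $n_i(S)$ be the number of slots client $i$ takes to download $S$ segments. On every sample path,*
$$\limsup_{S\to\infty}p_{i,S}\le\bar p_i,\qquad \limsup_{S\to\infty}\frac{\tau\, n_i(S)}{\sum_{s\le S}l_{i,s}}-1\le\bar\beta_i .$$
*If $K_S^{-1}\sum_{k\le K_S}r_{i,k}$ converges, then also $\limsup_{S\to\infty}\beta_{i,S}\le\bar\beta_i$.*

*(b) Optimality. Suppose that the price functions are nondecreasing, or that OPTSTAT (Section V-A) has a unique optimal policy. Put $S_\epsilon=\lfloor S/\epsilon\rfloor$. Then, almost surely,*
$$\lim_{S\to\infty}\ \limsup_{\epsilon\to0}\ \big|\phi_{S_\epsilon}-\phi^{opt}_{S_\epsilon}\big|=0 .$$
*In particular, the difference tends to zero in probability as $\epsilon\to0$ and then $S\to\infty$.*

**Remarks on the hypotheses.** Three conditions are worded differently from the printed statement in [1].

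1. The printed Assumption SF omits the factor $a_i$, but the proof of [1, Lemma 1] uses it. The printed form implies ours when $\bar\beta_i\ge0$. For $\bar\beta_i$ near $-1$, the printed form allows OPT$(S)$ to be infeasible.
2. Convergence of the average allocation is assumed in [1, Section II] when $\beta_{i,S}$ is introduced. Example 1 in Section V-D shows that it cannot be dropped.
3. The proof in [1] inverts the price functions and also uses uniqueness of the optimal policy. We need only monotonicity or uniqueness. The printed assumptions make the price functions increasing on $\mathbb R_+$, so monotonicity is automatic when $\underline b=\underline d=0$. We make no optimality claim if a price function decreases somewhere below zero and there are also several optimal policies.

We use the following conventions for any stretch of consecutive updates. The sum $\sum_k$ runs over its ALLOCATE updates, and $\sum_s$ over the requests of the client in question. In each term, $\theta$ is the state just before the update, and $f,l,q$ belong to the segment requested. The change of a quantity $Y$ over the stretch is $\Delta Y$.

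As in [1], the network always has data to send, so all allocated bits are used. Hence, on every stretch,
$$\sum_s lf(q)=\sum_k r_{i,k}+O(1). \tag{2}$$
In particular, a client makes $O(1)$ requests per slot, and $\Theta(n)$ requests in $n$ slots when $n$ is large.

**Lemma 1.** *There is an $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, the state stays in one compact set and $\lambda_i\in[l_{\min},l_{\max}]$. Moreover, over any $n$ consecutive slots,*
$$\frac{\tau n}{a_i}\le\sum_s l+O(1/\epsilon),\qquad \pi_i\sum_s lf(q)\le\sum_s l+O(1/\epsilon). \tag{3}$$

*Proof.* Let $Q=q_{\max}l_{\max}/l_{\min}$. Choose $\epsilon_0\le1$ so that $\epsilon_0\gamma_i\le1$ on the box $[0,Q]\times[0,Q^2l_{\max}/l_{\min}]$ for all $i$. By induction, the updates of $\lambda,m,\mu,v$ are convex combinations. They keep $\lambda$ in $[l_{\min},l_{\max}]$, $m$ in $[0,Q]$ and $(\mu,v)$ in the box. So every update moves the state by $O(\epsilon)$.

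Comparing $q$ with $0$ in (1) gives $P\,(f(q)-f(0))=O(1)$. By SF there is therefore a level $H$ such that a request has $\tau f(q)\le ar_{\min}$ if $b>H$, and $\pi f(q)\le1$ if $d>H$. Take $H$ so large that no update starting above it is truncated at $\underline b$ or $\underline d$.

On a stretch whose updates all start with $b>H$, equation (2) gives
$$\Delta b=\epsilon\Big(\sum_k\frac{\tau}{a}-\sum_s l\Big)\le\frac{\epsilon\tau}{ar_{\min}}\Big(\sum_k r_{k}-\sum_s lf(q)\Big)=O(\epsilon).$$
On a stretch whose updates all start with $d>H$, we have $\Delta d\le\epsilon\sum_s(l-\lambda)=\Delta\lambda\le l_{\max}$. Thus $b$ and $d$ are bounded.

Truncation only increases $b$ and $d$. So over any $n$ slots,
$$\Delta b\ge\epsilon\Big(\frac{\tau n}{a}-\sum_sl\Big),\qquad \Delta(d-\lambda)\ge\epsilon\sum_s\big(\pi lf(q)-l\big).$$
The left sides are bounded, which proves (3). ∎

## V. Proof of optimality of NOVA

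Subsection A identifies the solutions of a stationary problem with equilibria of NOVA. Subsection B proves a drift inequality around any equilibrium. Subsection C deduces Theorem 1, and Subsection D gives two examples concerning its hypotheses.

### A. OPTSTAT: The stationary problem and its equilibria

A *policy* $\mathbf q$ assigns a quality $q_i(f)\in[0,q_{\max}]$ to each tradeoff $f$ of each client. Give $f$ the weight $\omega_i(f)=\mathbb E[L_i\mathbf 1\{F_i=f\}]/\bar l_i$. Under these weights, let $z_i(\mathbf q)$ be the pair (mean, variance) of $q_i(f)$, and let $\sigma_i(\mathbf q)$ be the mean of $f(q_i(f))$.

The policy is *feasible* if there are allocations $\mathbf r(c)\in\mathcal R(c)$ such that
$$\tau\sigma_i(\mathbf q)/a_i\le\mathbb E\,r_i(C),\qquad \pi_i\sigma_i(\mathbf q)\le1\qquad\text{for all } i. \tag{4}$$
OPTSTAT maximizes the concave function $\Phi(\mathbf q)=\sum_iG_i(z_i(\mathbf q))$ over feasible policies. Let $\Phi^*$ be its value.

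Put $M(\mathbf B,c)=\max_{\mathbf r\in\mathcal R(c)}\mathbf B\cdot\mathbf r$, and define the *gap*
$$\Gamma_{\mathbf q}(\theta)=\Big[\mathbb E\,M(\mathbf B,C)-\sum_i\frac{\tau B_i\sigma_i(\mathbf q)}{a_i}\Big]+\sum_iD_i\big(1-\pi_i\sigma_i(\mathbf q)\big). \tag{5}$$
Suppose that $(\mathbf q,\mathbf r)$ satisfies (4). Subtracting and adding $\mathbf B\cdot\mathbb E\,\mathbf r(C)$ shows that the bracket is nonnegative, as is each remaining term. The gap vanishes exactly when each $\mathbf r(c)$ maximizes $\mathbf B\cdot\mathbf r$ and $(\mathbf B,\mathbf D)$ satisfies complementary slackness for (4).

**Definition.** A state $\theta^*$ is an *equilibrium* if its policy $q_i^*(f)=q_i(\theta^*,f)$ is feasible and
$$\Gamma_{\mathbf q^*}(\theta^*)=0,\qquad m_i^*=\mu_i^*,\qquad(\mu_i^*,v_i^*)=z_i(\mathbf q^*)\quad\text{for all } i.$$

**Lemma 2.** *(a) An equilibrium exists, and the policy of every equilibrium is optimal for OPTSTAT. (b) On every regular path, $\phi_S^{opt}\to\Phi^*$.*

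*Proof.* (a) The pairs $(\mathbf q,\mathbf r)$ range over a compact convex set, so an optimum exists. By SF, the convex constraints (4) hold strictly at $(\mathbf 0,\mathbf r_{\min})$. The Lagrange multiplier theorem [13, §28] then says that a feasible pair is optimal if and only if, for some $\mathbf B,\mathbf D\ge0$ satisfying complementary slackness, it maximizes
$$\sum_i\big[G_i(z_i(\mathbf q))-P_i\sigma_i(\mathbf q)\big]+\mathbf B\cdot\mathbb E\,\mathbf r(C)/\tau$$
over that set. Maximality in $\mathbf r$ and complementary slackness together say that the gap is zero.

The derivative of this function in $q_i(f)$ is
$$\omega_i(f)\big[w_i-2\gamma_i(q_i(f)-m_i)-P_if'(q_i(f))\big],$$
where $w_i,\gamma_i$ are evaluated at $(m_i,v_i)=z_i(\mathbf q)$. This is a positive multiple of the derivative in (1). By concavity, maximality in $\mathbf q$ therefore says that each $q_i(f)$ solves (1). The price functions take every nonnegative value, so any multipliers are the prices of some state. Both claims follow.

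(b) In OPT$(S)$, replace the qualities of segments with the same tradeoff by their weighted mean. Likewise replace the allocations in slots with the same constraint by their mean. By convexity, this preserves feasibility and does not lower the objective. So $\phi_S^{opt}$ is the value of OPTSTAT with the empirical laws in place of the true ones.

Limit points of the corresponding maximizers satisfy (4), so $\limsup\phi_S^{opt}\le\Phi^*$. Conversely, mix an optimal pair with weight $t>0$ of $(\mathbf 0,\mathbf r_{\min})$. The mixture satisfies (4) strictly, so it is feasible under the empirical laws for large $S$. Letting $t\to0$ gives $\liminf\phi_S^{opt}\ge\Phi^*$. ∎

### B. A drift inequality for NOVA

Fix a regular path. Choose $K=\Theta(S/\epsilon)$ so that each client makes at least $S_\epsilon$ requests before slot $K$. By then, each input sequence has been read at most $K'=O(S/\epsilon)$ times. Put
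$$\eta(\epsilon,S)=\epsilon+\epsilon\max\big|\#\{j\le n: x_j=x\}-n\Pr(x)\big| ,$$
where the maximum is over the input sequences $(x_j)$, their values $x$, and $n\le K'$. By regularity, $\eta(\epsilon,S)\to0$ as $\epsilon\to0$ for each fixed $S$.

In Lemmas 3–6, limits are taken along a sequence of pairs $(\epsilon,S)$ with
$$S\to\infty,\qquad S\,\eta(\epsilon,S)\to0. \tag{6}$$
A *window* is a set of consecutive slots in $[\sqrt S/\epsilon,K)$. We write $X\simeq Y$ for $X=Y+o(1)$ and $X\lesssim Y$ for $X\le Y+o(1)$, uniformly over windows. A window has $O(S/\epsilon)$ updates. Errors of size $O(\epsilon^2)$ or $o(\epsilon/S)$ per update therefore add up to $o(1)$.

**Lemma 3.** *Let $\psi$ be a fixed function that is Lipschitz in $\theta$. Expectations below are taken with $\theta$ held fixed.*

*(a) $\epsilon\sum_s\psi(\theta,f,l)\simeq\epsilon\sum_s\mathbb E\,\psi(\theta,F_i,L_i)$ and $\epsilon\sum_k\psi(\theta,c_k)\simeq\epsilon\sum_k\mathbb E\,\psi(\theta,C)$.*

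*(b) $\epsilon\sum_s\psi(\theta)\,lf(q)\simeq\epsilon\sum_k\psi(\theta)\,r_{i,k}$.*

*(c) Suppose that a bounded variable is updated by $x\leftarrow x+\epsilon(g(f,l)+\xi-x)$ at $n$ consecutive requests before slot $K$. Here $g$ is fixed and the errors $\xi$ satisfy $|\xi|\le\bar\xi$. Then afterwards*
$$|x-\mathbb E\,g(F_i,L_i)|\le\bar\xi+O(\eta+e^{-\epsilon n}).$$
*In particular, $\lambda_i=\bar l_i+o(1/S)$ throughout all windows.*

*Proof.* Summation by parts gives
$$\Big|\sum_jy_jt_j\Big|\le\Big(\max_j|y_j|+\sum_j|y_{j+1}-y_j|\Big)\max_n\Big|\sum_{j\le n}t_j\Big| .$$
If $y_j$ is a Lipschitz function of the current state, the first factor is $O(S)$.

For (a), take $t_j=\epsilon(\mathbf 1\{x_j=x\}-\Pr(x))$ and $y_j=\psi(\theta,x)$, and then sum over $x$. The partial sums are at most $2\eta$ in absolute value, so the error is $O(S\eta)$.

For (b), list both kinds of updates in time order. Take $t_j=\epsilon r_{i,k}$ at an allocation and $t_j=-\epsilon lf(q)$ at a request. By (2) the partial sums are $O(\epsilon)$, so the error is $O(S\epsilon)$.

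For (c), unroll the recursion. The initial value contributes $O(e^{-\epsilon n})$, and the errors contribute at most $\bar\xi$. What remains is $\sum_jy_jt_j$ with $y_j=(1-\epsilon)^{n-j}$ and $t_j=\epsilon(g(f_j,l_j)-\mathbb Eg)$, which is $O(\eta)$. For $\lambda_i$, take $g=l$ and note that at least $\Theta(\sqrt S/\epsilon)$ requests precede any window. ∎

The next two lemmas compare NOVA with a fixed state $\theta^*$ and a fixed policy $\mathbf q^*$. Stars mark quantities computed from these, and within a sum over requests $q^*$ means $q_i^*(f)$. Both lemmas involve
$$X_i=\epsilon\sum_sl\,(P_i-P_i^*)\big(f(q)-f(q^*)\big).$$

**Lemma 4 (Prices).** *Let $\mathbf q^*$ be any feasible policy and $\theta^*$ any state with $\Gamma_{\mathbf q^*}(\theta^*)=0$. Put*
$$W(\theta)=\sum_i\Big[\sigma_i^*\int_{b_i^*}^{b_i}\big(h_i^B(x)-B_i^*\big)\,dx+a_i\int_{d_i^*}^{d_i}\big(h_i^D(x)-D_i^*\big)\,dx\Big].$$
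*Then, for some constant $\chi>0$,*
$$\Delta W+\chi\,\epsilon\sum_k\Gamma_{\mathbf q^*}(\theta)\lesssim\sum_ia_iX_i .$$

*Proof.* The integrands are nonpositive below $\underline b$ and $\underline d$, so truncation cannot increase $W$. A first-order expansion of each update gives
$$\Delta W\lesssim\epsilon\sum_i\Big[\sum_k(B_i-B_i^*)\frac{\tau\sigma_i^*}{a_i}-\sum_s(B_i-B_i^*)\,l\sigma_i^*+\sum_sa_i(D_i-D_i^*)\big(\pi_ilf(q)-\lambda_i\big)\Big].$$
By Lemma 3(a) and (c), we may replace $l\sigma_i^*$ by $lf(q^*)$, and $\lambda_i$ by $\pi_ilf(q^*)+\bar l_i(1-\pi_i\sigma_i^*)$. By Lemma 3(b), we may add $\epsilon\sum_s(B_i-B_i^*)lf(q)$ and subtract $\epsilon\sum_k(B_i-B_i^*)r_{i,k}$. Since $a_iP_i=B_i+a_i\pi_iD_i$ and $D_i^*(1-\pi_i\sigma_i^*)=0$, this yields
$$\Delta W\lesssim\sum_ia_iX_i-\epsilon\sum_k\sum_i(B_i-B_i^*)\Big(r_{i,k}-\frac{\tau\sigma_i^*}{a_i}\Big)-\sum_ia_i\bar l_i(1-\pi_i\sigma_i^*)\,\epsilon\sum_sD_i .$$

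In the first subtracted term, $\mathbf B\cdot\mathbf r_k=M(\mathbf B,c_k)$ and $\mathbf B^*\cdot\mathbf r_k\le M(\mathbf B^*,c_k)$. The bracket in (5) vanishes at $\theta^*$. So by Lemma 3(a), this term is at least $\epsilon\sum_k$ of that bracket at $\theta$, up to $o(1)$.

In the second subtracted term, Lemma 3(b) gives
$$r_{i,\min}\,\epsilon\sum_kD_i\lesssim\epsilon\sum_sD_i\,lf(q)\le O(1)\,\epsilon\sum_sD_i .$$
All parts of (5) are nonnegative, so the claim holds for small enough $\chi$. ∎

Now let $\theta^*$ be an equilibrium with policy $\mathbf q^*$. Define
$$A_i^*(f)=q_i^*(f)-m_i^*,\qquad \delta_i(\theta,f)=q_i(\theta,f)-m_i-A_i^*(f).$$
Thus $\delta_i$ compares NOVA's deviation from its running mean with the corresponding deviation at equilibrium.

**Lemma 5 (Clients).** *With $z=(\mu_i,v_i)$, put*
$$E_i(\theta)=G_i(z^*)+\nabla G_i(z^*)\cdot(z-z^*)-G_i(z)+(m_i-m_i^*)^2 .$$
*Then*
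$$\bar l_i\,\Delta E_i+\gamma_i^*\,\epsilon\sum_sl\,\delta_i^2\lesssim-X_i .$$

*Proof.* Consider one request and put $A=q-m$, so that $\delta=A-A^*$. The first-order conditions for (1) at $\theta$ and $\theta^*$, together with convexity of $f$, give
$$(w-2\gamma A)(q^*-q)\le P\big(f(q^*)-f(q)\big),\qquad (w^*-2\gamma^*A^*)(q-q^*)\le P^*\big(f(q)-f(q^*)\big).$$
Add these, and use $q-q^*=\delta+(m-m^*)$ and the identity
$$2(\gamma A-\gamma^*A^*)\,\delta=(\gamma-\gamma^*)(A^2-A^{*2})+(\gamma+\gamma^*)\,\delta^2 .$$
With $y=(q,A^2)$, $y^*=(q^*,A^{*2})$ and $u=\nabla G(z^*)-\nabla G(z)=(w^*-w,\ \gamma-\gamma^*)$, the result is
$$u\cdot(y-y^*)+2(m-m^*)(\gamma A-\gamma^*A^*)+(\gamma+\gamma^*)\delta^2\le-(P-P^*)\big(f(q)-f(q^*)\big). \tag{7}$$

The request moves $z$ by $\epsilon(ly/\lambda-z)$ and $m$ by $\epsilon\gamma(lq/\lambda-m)$. The gradient of $E$ in $z$ is $u$. Therefore
$$\begin{aligned}
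\bar l\,\Delta E&\simeq\epsilon\sum_sl\,\big[u\cdot(y-z)+2(m-m^*)\gamma A\big]\\
&\le\epsilon\sum_sl\,\big[u\cdot(y-z^*)+2(m-m^*)\gamma A\big]\\
&\simeq\epsilon\sum_sl\,\big[u\cdot(y-y^*)+2(m-m^*)(\gamma A-\gamma^*A^*)\big].
\end{aligned}$$
The first line uses Lemma 3(c) to replace $\lambda$ by $\bar l$, and Lemma 3(a) to replace $\bar lz$ and $\bar lm$ by $lz$ and $lm$. The second uses $u\cdot(z^*-z)\le0$, which holds because $G$ is concave. The third is Lemma 3(a), since $l(y^*-z^*)$ and $lA^*$ have mean zero. Now apply (7). ∎

Put $V=W+\sum_ia_i\bar l_iE_i$. Multiply Lemma 5 by $a_i$, sum over $i$ and add Lemma 4. The terms $X_i$ cancel. So for every equilibrium there is a constant $\chi'>0$ with
$$\Delta V+\chi'\,\epsilon\sum_i\sum_s\delta_i^2\lesssim0. \tag{8}$$

### C. Convergence of NOVA and proof of Theorem 1

Fix an equilibrium $\theta^*$, and define $A_i^*$ and $\delta_i$ from it. A *block* is a window of $\lceil S^{1/6}/\epsilon\rceil$ slots. Call a block *quiet* if $\epsilon\sum_i\sum_s\delta_i^2\le S^{-1/3}$ on it.

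**Lemma 6.** *Suppose that a quiet block is given for each pair $(\epsilon,S)$. Then there are a subsequence and an equilibrium $\theta^\circ$, with policy $q_i^\circ=m_i^\circ+A_i^*$, such that $m_i\to m_i^\circ$ uniformly on the block. Moreover, the state at the start of some slot $k^\circ$ of the block converges to $\theta^\circ$.*

*Proof.* We pass to subsequences whenever convenient.

*Qualities.* By Cauchy–Schwarz, $\epsilon\sum_s|\delta|=O(S^{-1/12})$ on the block. On any window inside it, Lemma 3 gives
$$\bar l\,\Delta m\simeq\epsilon\sum_sl\gamma\,(A^*+\delta)\simeq0 .$$
So we may assume that $m_i$ converges to a constant $m_i^\circ$ uniformly on the block.

Also $\delta_i(\theta,f)\to0$ uniformly on the block, for each $f$. Otherwise, by uniform continuity, $|\delta_i(\theta,f)|$ would exceed a positive constant on $\Theta(1/\epsilon)$ consecutive slots. By Lemma 3(a), these slots contain $\Theta(1/\epsilon)$ requests with tradeoff $f$, which contradicts $\epsilon\sum_s|\delta|\to0$. Hence
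$$q_i(\theta,f)\to q_i^\circ(f):=m_i^\circ+A_i^*(f)\quad\text{uniformly on the block.} \tag{9}$$

*Estimates.* We have $z_i(\mathbf q^\circ)=(m_i^\circ,v_i^*)$. Apply Lemma 3(c) with $g=lq^\circ(f)/\bar l$ and with $g=lA^*(f)^2/\bar l$. This gives $(\mu_i,v_i)\to z_i(\mathbf q^\circ)$ uniformly on the second half of the block.

*Feasibility.* Let $\mathbf r^\circ(c)\in\mathcal R(c)$ be a limit of the mean allocation over those slots of the block with $c_k=c$. By Lemma 3(a) and (9), the mean allocation over the block tends to $\mathbb E\,\mathbf r^\circ(C)$, and $\sum_slf(q)/\sum_sl\to\sigma_i(\mathbf q^\circ)$. The errors in (2) and (3) are negligible compared with the length of the block. These two relations therefore give (4) for $(\mathbf q^\circ,\mathbf r^\circ)$.

*Gap.* The gap of any policy vanishes at zero prices. So Lemma 4 applies to $\mathbf q^\circ$ and a state with all $b_i=\underline b$ and $d_i=\underline d$. On the second half of the block, $\Delta W=O(1)$, and $X_i=o(S^{1/6})$ by (9). Thus the average of $\Gamma_{\mathbf q^\circ}(\theta)$ over these slots tends to zero.

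Let $k^\circ$ minimize this gap over the second half, and let $\theta^\circ$ be a limit of the state at $k^\circ$. By continuity, $\theta^\circ$ has policy $\mathbf q^\circ$ and meets every condition for an equilibrium. ∎

**Proof of Theorem 1.** (a) In its first $n=n_i(S)$ slots, client $i$ makes $S+O(1)$ requests. Apply (3) to these slots and divide by $\sum_{s\le S}l_{i,s}$ to get the two displayed bounds. By (2),
$$\frac{\tau\sigma_i^S}{n^{-1}\sum_{k\le n}r_{i,k}}=\frac{\tau n}{\sum_{s\le S}l_{i,s}}+o(1).$$
If the average allocation converges, we may replace $n$ by $K_S$ on the left. This gives the bound on $\beta_{i,S}$.

(b) Suppose that the claim fails on a regular path. Since $\eta(\epsilon,S)\to0$ for each fixed $S$, there is a sequence satisfying (6) along which $|\phi_{S_\epsilon}-\phi_{S_\epsilon}^{opt}|$ stays above a positive constant.

The function $V$ is bounded by Lemma 1. So (8), applied to the largest window, gives
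$$\epsilon\sum_i\sum_s\delta_i^2=O(1). \tag{10}$$
Cut this window into consecutive blocks, with a remainder shorter than one block. Only $O(S^{1/3})$ blocks are not quiet. Hence the quiet blocks cover all but $O(\sqrt S/\epsilon)$ of the first $K$ slots.

Apply Lemma 6 to the first quiet block. We obtain an equilibrium $\theta^\circ$ and a slot $k^\circ=O(\sqrt S/\epsilon)$. We claim that $m_i\to m_i^\circ$ uniformly on all but $O(\sqrt S/\epsilon)$ of the first $K$ slots.

- *Nondecreasing price functions.* Let $V^\circ$ be the function $V$ built from $\theta^\circ$. It is continuous and vanishes at $\theta^\circ$, so it is $o(1)$ at slot $k^\circ$. By (8) for $\theta^\circ$, it stays at most $o(1)$ on $[k^\circ,K)$. Monotonicity of the price functions and concavity of $G_i$ give $V^\circ\ge\sum_ia_i\bar l_i(m_i-m_i^\circ)^2$, which proves the claim.
- *Unique optimal policy.* By Lemma 2(a), every application of Lemma 6 produces the same $\mathbf m^\circ$. So the convergence is uniform over all quiet blocks, which again proves the claim.

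At each request, $q-q_i^\circ(f)=\delta_i+(m_i-m_i^\circ)$. The claim and (10) therefore give
$$\frac1{S_\epsilon}\sum_{s\le S_\epsilon}\big(q_{i,s}-q_i^\circ(f_{i,s})\big)^2\to0 .$$
By regularity, the weighted mean and variance of these qualities tend to $z_i(\mathbf q^\circ)$, and so $\phi_{S_\epsilon}\to\Phi(\mathbf q^\circ)$. By Lemma 2, $\Phi(\mathbf q^\circ)=\Phi^*=\lim\phi_{S_\epsilon}^{opt}$. This is a contradiction.

Convergence in probability follows from the reverse Fatou lemma, applied first along $\epsilon\to0$ and then along $S\to\infty$. ∎

### D. Two examples concerning the hypotheses

The proof does not depend on these examples. In both, $\tau=l=q_{\max}=1$, $\bar\beta_i=0$, $U^E(x)=x$ and $U^V(v)=v/4$. We take $\pi_i\le1/4$ and start from $d_i=\underline d=0$, so that cost plays no role.

**Example 1 (The bound on $\beta_{i,S}$ needs convergent averages).** Take one client with $f(q)=1+3q$, allocations in $[2,4]$ and $\kappa=2$. Fix $\epsilon\le1$, let $h^B(b)=\max(b,0)/\epsilon$, and start from $b=\underline b=-\epsilon$. A request is for 4 bits if $b\le0$, and for 1 bit if $b=\epsilon$.

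After a first slot at rate 4, we have $b=-\epsilon$ and a fresh 4-bit segment is waiting. One more slot at rate 4 restores this position. So do three slots at rate 2, during which the requests are for 1, 1 and 4 bits. All these slots begin with $B=0$, so ALLOCATE permits either pattern.

Use the first pattern up to a slot $S$ so large that the earlier history is negligible. Then use the second for about $S$ slots, and repeat. Along these values of $S$, we get $\beta_{i,S}\to 4/3-1>\bar\beta_i$.

**Example 2 (The optimal policy need not be unique).** Take two clients with $f(q)=1+q$, $r_{i,\min}=1.1$ and the constraint $r_1+r_2\le3$. Every policy with $q_1+q_2=1$ and $0.1\le q_1\le0.9$ is optimal. So the uniqueness asserted in [1, Lemma 4(b)] can fail. Theorem 1(b) still applies when the price functions are nondecreasing.

## VI. Conclusions

Under the hypotheses of Theorem 1, NOVA's optimality follows from the drift inequality (8), proved on the iterates themselves. Ergodicity enters only through empirical frequencies, and asynchrony only through the conservation of bits in (2). The compactness step in Lemma 6 gives no rate of convergence. Finding one under a mixing assumption on the inputs is a natural next question.

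## References

[1] V. Joseph and G. de Veciana, "NOVA: QoE-driven optimization of DASH-based video delivery in networks," arXiv:1307.7210, 2013.

[2] V. Joseph, G. de Veciana and A. Arapostathis, "Resource allocation: Realizing mean-variability-fairness tradeoffs," arXiv:1207.2514, 2012.

[3] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Operations Research*, vol. 53, 2005.

[4] A. L. Stolyar, "Maximizing queueing network utility subject to stability: Greedy primal-dual algorithm," *Queueing Systems*, vol. 50, 2005.

[5] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[6] X. Wei and M. J. Neely, "Primal-dual Frank-Wolfe for constrained stochastic programs with convex and non-convex objectives," arXiv:1806.00709, 2018.

[7] X. Wei and M. J. Neely, "Asynchronous optimization over weakly coupled renewal systems," arXiv:1608.00195, 2016.

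[8] J. T. Wen and M. Arcak, "A unifying passivity framework for network flow control," *IEEE Transactions on Automatic Control*, vol. 49, 2004.

[9] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, 1967.

[10] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, 1967.

[11] P. You and E. Mallada, "Saddle flow dynamics: Observable certificates and separable regularization," arXiv:2009.14714, 2020.

[12] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
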